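# Projection Averaging for Tensor-Valued Data: a Computational Lower Bound for All Well-Spread Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

For matrix-valued data, Liu et al. (2022) obtained a two-sample statistic in closed form by averaging bilinear projections against Gaussian weights. They anticipated that tractable weights would be difficult to find for tensors. We prove that, for tensors of order three, no well-spread weight is tractable unless #P has polynomial-size circuits. Here, tractable means that the kernel can be evaluated at a cost polynomial in the dimension and the number of digits. Well spread means that two independent projection directions are very rarely almost parallel in any mode, together with mild conditions on their scale. No smoothness, invariance or independence is required. Under a circuit form of the counting exponential time hypothesis, we give a quantitative lower bound, and an example that matches it up to a logarithmic factor in the exponent. For bounded weights that are spread at an inverse-polynomial scale, evaluation on typical inputs is also intractable unless the polynomial hierarchy collapses.

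**Keywords:** tensor-valued data, two-sample test, projection averaging, counting complexity, random projection

## 1. Introduction

Observations indexed by three or more factors arise in neuroimaging, finance and spatiotemporal modelling. An electroencephalogram, for instance, may be indexed by channel, time and frequency. Given samples of two random tensors $\mathbf X,\mathbf Y\in\mathbb R^{p\times p\times p}$, a basic task is to test
$$H_0:P_{\mathbf X}=P_{\mathbf Y}\quad\text{versus}\quad H_1:P_{\mathbf X}\ne P_{\mathbf Y}.$$

Projection averaging compares scalar projections of the data and integrates the discrepancy against a weight on the directions. For vectors, suitable weights make this integral explicit (Baringhaus and Franz, 2004; Escanciano, 2006; Kim et al., 2020). Liu et al. (2022) carried the method to matrices. Their double projection-averaging distance, the DPCD, rests on the identity
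$$E\exp\{i\alpha^T\mathbf Z\beta\}=\det(\mathbf I+\gamma\mathbf Z^T\mathbf Z)^{-1/2}\tag{1}$$
for independent $\alpha\sim N(0,\gamma\mathbf I)$ and $\beta\sim N(0,\mathbf I)$. Their paper ends by proposing an extension to tensors, and names the choice of a computationally tractable weight as the obstacle.

Many computations become hard on passing from matrices to tensors (Hillar and Lim, 2013). However, hardness for one weight does not settle this question, because the statistician chooses the weight. It may be discrete, heavy-tailed, non-centred or dependent across modes, and it may be designed to make the integral easy. In this paper, we prove a lower bound that covers all such choices under one anti-concentration condition and mild scale conditions.

Our contributions are as follows.

(a) We show, without any complexity assumption, that the kernel of every sufficiently spread weight counts independent sets in graphs (Theorem 1).

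(b) We deduce that no well-spread sequence of weights is tractable unless #P has polynomial-size circuits (Theorem 2). Subject to the quantitative conditions in Proposition 1, this covers rotation-invariant weights, weights with independent coordinates, and weights with bounded densities.

(c) Under an exponential hardness assumption, we bound the cost from below in terms of the spread and the accuracy (Theorem 3). We show that the exponent is sharp up to a logarithmic factor for a family of weights (Proposition 2).

(d) For bounded weights spread at an inverse-polynomial scale, we show that efficient evaluation on nine tenths of all inputs would collapse the polynomial hierarchy (Theorem 4).

Section 2 introduces the statistic, the class of weights and the construction behind the results. Section 3 states the lower bounds, Section 4 compares them with earlier work, and Section 5 discusses their scope. The proofs are in the Appendices.

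## 2. Methodology

### 2.1 Projection averaging for tensor-valued data

A *weight* $w$ is the law of a triple $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ of random vectors in $\mathbb R^p$. We identify a tensor with the trilinear form $\mathbf Z(\alpha)=\sum_{a,b,c}Z_{abc}\alpha_{1a}\alpha_{2b}\alpha_{3c}$.

**Definition 1** *The triple projection-averaging distance and its kernel are*
$$\mathrm{TPCD}_w(\mathbf X,\mathbf Y)=\int\big|Ee^{i\mathbf X(\alpha)}-Ee^{i\mathbf Y(\alpha)}\big|^2dw(\alpha),\qquad K_w(\mathbf Z)=\int\cos\mathbf Z(\alpha)\,dw(\alpha).$$

Expanding the square gives, for independent copies,
$$\mathrm{TPCD}_w(\mathbf X,\mathbf Y)=EK_w(\mathbf X_1-\mathbf X_2)-2EK_w(\mathbf X_1-\mathbf Y_1)+EK_w(\mathbf Y_1-\mathbf Y_2).$$
On the samples $\{\mathbf Z,\mathbf Z\}$ and $\{\mathbf 0,\mathbf 0\}$, the corresponding U-statistic equals $2-2K_w(\mathbf Z)$. Thus, lower bounds for the kernel are lower bounds for the statistic.

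A sequence $(w_p)$ is *tractable* if Boolean circuits of size $(pb)^{O(1)}$ compute $K_{w_p}(\mathbf Z)$ within $2^{-b}$ for every tensor with $b$-bit dyadic entries. This definition includes deterministic and bounded-error randomized polynomial-time algorithms. It also allows unlimited precomputation on the weight, provided that the stored output has polynomial length. Formula (1) gives such an algorithm for matrices.

### 2.2 Spread weights

Let $\alpha,\alpha'$ be independent draws from $w$, and let $\theta_j$ be the angle between $\alpha_j$ and $\alpha'_j$. We put $\sin\theta_j=0$ if either vector vanishes. Define
$$\varrho=\prod_{j=1}^3|\alpha_j|,\qquad\varrho'=\prod_{j=1}^3|\alpha'_j|,\qquad S=\prod_{j=1}^3\sin\theta_j .$$

**Definition 2** *Let $d\ge1$ and $1/\eta\ge2$ be integers. A weight is $(d,\eta)$-spread if*
$$P\{S\max(1,\varrho')\le\eta\}\le\eta^d,\tag{2}$$
$$P\{\eta\le\varrho\le1/\eta\}\ge\eta,\qquad P\{\varrho>\eta^{-d^2}\}\le\eta^d.\tag{3}$$
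*A sequence $(w_p)$ is well spread if there are constants $c,C>0$ such that, for all large $p$, the weight $w_p$ is $(d,\eta)$-spread for some $p^c\le d\le p$ and $p^c\le1/\eta\le2^{p^C}$.*

Roughly speaking, (2) says that the directions in each mode have dimension at least of order $d$ at a single resolution. Condition (3) only controls the overall scale, and permits very heavy tails. Multiplying $\varrho$ by a constant is the same as rescaling the input, so the results below are unaffected by a fixed change of bandwidth.

**Proposition 1** *Fix $\delta\in(0,1)$ and an integer $C\ge1$. A sequence $(w_p)$ is well spread in each of the following cases, whatever the dependence among $\alpha_1,\alpha_2,\alpha_3$.*

**(i)** *Each $\alpha_j$ is almost surely nonzero and rotation invariant, $E\varrho^\delta\le2^{p^C}$, and $P\{\varrho\ge2^{-p^C}\}\ge1/2$.*

**(ii)** *Each $\alpha_j$ has independent coordinates, and every coordinate $\xi$ satisfies $\sup_xP\{|\xi-x|\le\delta\}\le1-\delta$ and $E|\xi|^\delta\le1/\delta$. In this case, $1/\eta$ can be taken polynomial in $p$.*

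**(iii)** *Each $\alpha_j$ has a density bounded by $2^{p^C}$, and $E|\alpha_j|^p\le2^{p^C}$.*

These cases include standard Gaussian, spherical, multivariate $t$, product Cauchy, product Laplace and Rademacher weights. They also allow $\alpha_1=\alpha_2=\alpha_3$, which is the tensor analogue of the symmetric projection of Liu et al. (2022).

### 2.3 Encoding a graph in trilinear forms

Let $\mathcal G_m$ be the set of graphs on $\{1,\dots,m\}$ with at most $m$ edges, so that $|\mathcal G_m|\le m^{2m}$. Write $\mathrm{ind}(G)$ for the number of independent sets of $G$. The edgeless graph $G_0$ has $\mathrm{ind}(G_0)=2^m$. Computing $\mathrm{ind}$ is the same as counting the solutions of monotone 2-CNF formulas, and is #P-complete (Valiant, 1979). The edge restriction is harmless, since adding an isolated vertex doubles the count.

Throughout, $m\ge m_0$ for a sufficiently large absolute constant $m_0$, and $1/\eta\ge m$ is an integer. Set
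$$n=m+1,\qquad k=300n,\qquad h=\eta^{60},\qquad M=\eta^{-250n}.$$
We repeatedly use that $e^{-1/(2\eta^2)}\le\eta^{1000n}$, and that $C^n\le\eta^{-n}$ for each numerical constant $C$ that occurs.

For $G\in\mathcal G_m$, define $Q_G:\mathbb R^n\times\mathbb R^n\to\mathbb R^{2n}$ by
$$Q_G(y,z)=\Big((y_j-z_j)_{j\le n},\ (y_jz_j-y_j)_{j\le m},\ y_nz_n-1+2\sum_{\{a,b\}\in E(G),\,a<b}y_az_b\Big).$$
Its real zeros are $y=z=(\sigma,\pm1)$, where $\sigma$ is the indicator of an independent set.

Write three vectors of lengths $2n+2$, $n+2$ and $n+2$ as
$$t_1(1,x_*,x),\qquad t_2(1,y_*,y),\qquad t_3(1,z_*,z),\tag{4}$$
and put $r=t_1t_2t_3/\eta$. As a function of these vectors, define
$$F_G=\sin^{2k}(r)\,e^{i\eta^3r(x_*+y_*+z_*)}\sum_{l=1}^k(-1)^{l-1}\binom kl(lh)^{-4n}\exp\Big\{\frac{ir}{lh}\Big\langle x,Q_G\Big(\frac y{lh},\frac z{lh}\Big)\Big\rangle\Big\}.\tag{5}$$

Every phase in (5) is $r$ times a function that is affine in each mode separately. It is therefore a trilinear form in the vectors (4), and so $F_G$ extends to $t_1t_2t_3=0$. The Fourier coefficients of $\sin^{2k}r$ are real and have absolute sum one. Hence
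$$F_G=\sum_{\nu=1}^{k(2k+1)}c_\nu e^{i\mathbf Z_{G,\nu}},\qquad\sum_\nu|c_\nu|\le2^kh^{-4n}\le M.\tag{6}$$
Here, the $c_\nu$ are explicit rational numbers, and the $\mathbf Z_{G,\nu}$ are explicit rational tensors with entries of magnitude $\eta^{-O(1)}$.

The next lemma shows that, after Gaussian smoothing, $F_G$ depends on $G$ almost only through the factor $\mathrm{ind}(G)$. It is essential that the means are arbitrary.

**Lemma 1** *Fix nonzero $t_1,t_2,t_3$. Let the coordinates of $(x_*,x)$, $(y_*,y)$ and $(z_*,z)$ be independent Gaussian variables with arbitrary means and standard deviations $s_1,s_2,s_3>0$, respectively. Suppose that at least one of the following holds:*
$$\text{(A) }|r|<\eta;\qquad\text{(B) }|r|\max_js_j>\eta^{-4};\qquad\text{(C) }|r|\ge\eta\ \text{ and }\ \min_js_j\ge\eta^{10}.$$
*Then there is $a\in\mathbb C$, not depending on $G$, such that*
$$|EF_G-a\,\mathrm{ind}(G)|\le\eta^{350n}\quad\text{for all }G\in\mathcal G_m.$$
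*If all the means vanish, then $a\ge0$, and in case (C),*
$$a\ge\tfrac12\sin^{2k}(r)\exp\{-\eta^6r^2(s_1^2+s_2^2+s_3^2)/2\}\,(r^2s_1^2s_2s_3)^{-n}.\tag{7}$$

An arbitrary weight provides no Gaussian smoothing. We obtain it by applying a Gaussian matrix to each mode. Condition (2) ensures that the image of $\alpha'$ retains enough randomness after the image of $\alpha$ has been revealed.

## 3. Lower bounds

### 3.1 Counting with the kernel

**Theorem 1** *Let $w$ be $(d,\eta)$-spread, and let $m_0\le m\le\min(d/1000,1/\eta)$. There is a circuit of size $\{pd\log_2(1/\eta)\}^{O(1)}$ that computes $\mathrm{ind}(G)$ for every $G\in\mathcal G_m$ using $O(m^2)$ queries to $K_w$. Each answer may have an arbitrary error of at most $\eta^{400m}$. The queried tensors have dyadic entries of magnitude $(p/\eta)^{O(1)}$, with $O(d^2\log(1/\eta)+\log p)$ bits each. All implied constants are absolute.*

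The circuit depends on $w$ only through three stored matrices, which are the same for all graphs. This leads to the following answer to the question of Liu et al. (2022).

**Theorem 2** **(i)** *If some well-spread sequence of weights is tractable, then every function in #P has polynomial-size circuits.*

**(ii)** *For independent standard Gaussian $\alpha_1,\alpha_2,\alpha_3$, computing $K_w$ within $2^{-b}$, with $b$ given in unary, is #P-hard under deterministic polynomial-time Turing reductions.*

The conclusion of (i) would collapse the polynomial hierarchy (Karp and Lipton, 1980).

### 3.2 Dependence on the spread and the accuracy

For quantitative bounds, we use the following assumption.

**Condition (E).** There is $c_0>0$ such that, for all large $m$, every circuit computing $\mathrm{ind}$ on $\mathcal G_m$ has size at least $2^{c_0m}$.

Dell et al. (2014) derived an exponential time bound for this problem from the counting exponential time hypothesis. Condition (E) is a circuit version of that bound.

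Let $\mathsf C(w,\epsilon)$ be the least size of a circuit that computes $K_w$ within $\epsilon$ on all tensors with $p^3$-bit dyadic entries.

**Theorem 3** *Assume (E). There are constants $c,C>0$ such that the following hold for $p\ge2$ and $0<\epsilon\le1/100$.*

**(i)** *If $w$ is $(d,\eta)$-spread with $d\le p$ and $\eta\ge2^{-\sqrt p}$, then*
$$\mathsf C(w,\epsilon)\ge\exp\Big\{c\min\Big(d,\ \frac1\eta,\ \frac{\log(1/\epsilon)}{\log(1/\eta)}\Big)\Big\}-p^C.$$

**(ii)** *If each $\alpha_j$ is uniform on the unit sphere, or each is $N(0,\mathbf I_p/p)$, then for $\epsilon\ge p^{-p}$,*
$$\mathsf C(w,\epsilon)\ge(1/\epsilon)^{c/\log\log(1/\epsilon)}-p^C.$$

Random sampling of directions (Rahimi and Recht, 2007) needs $O(\epsilon^{-2})$ draws. Whenever the first term in (ii) dominates, no method improves the exponent of $1/\epsilon$ by more than a factor $O(\log\log(1/\epsilon))$.

Some spread condition is necessary, because a weight with few directions in one mode reduces the problem to (1). The next result locates the transition for one such family.

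**Proposition 2** *Let $\alpha_1,\alpha_2\sim N(0,\mathbf I_p/p)$, and let $\alpha_3$ be uniform on $\{-1,1\}^D\times\{0\}^{p-D}$, all independent. Then $K_w$ is an average of $2^D$ inverse square roots of determinants, and*
$$\mathsf C(w,2^{-p})\le2^Dp^C.$$
*Under (E), for all sufficiently large $D\le p$, we also have $\mathsf C(w,2^{-p})\ge2^{cD/\log D}-p^C$.*

Thus, the cost is polynomial for $D=O(\log p)$. Under (E), it is superpolynomial as soon as $D\ge(\log p)^{1+\delta}$ for a fixed $\delta>0$.

### 3.3 Typical inputs

The tensors in (6) are specially constructed. For bounded weights, the difficulty also occurs on pure noise.

**Theorem 4** *Let $(w_p)$ be well spread with $1/\eta\le p^{O(1)}$, and suppose that $\varrho\le p^{O(1)}$ almost surely. Assume that, for all $p$ and $b$, a circuit of size $(pb)^{O(1)}$ computes $K_{w_p}$ within $2^{-b}$ on at least nine tenths of the tensors with entries in $2^{-b}\mathbb Z\cap[-1,1)$. Then the polynomial hierarchy collapses.*

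This applies, for example, to spherical and Rademacher weights.

## 4. Related Works

The contrast between quadratic and cubic phases is known for fixed measures. Over finite rings, quadratic exponential sums are tractable and cubic ones are #P-hard (Ehrenfeucht and Karpinski, 1990; Cai et al., 2010). Continuous hardness results include integration over a simplex (Baldoni et al., 2011) and the simulation of continuous-variable quantum circuits (Douce et al., 2017). Theorem 2(ii) is in the same spirit. To our knowledge, the new feature of Theorem 1 is that the integrating measure is arbitrary, subject only to (2) and (3). Backurs et al. (2017) proved lower bounds for kernel methods in terms of the sample size, whereas ours concern a single kernel value.

Several ingredients are borrowed. Analysing a random projection through two independent draws is the method of Diaconis and Freedman (1984), and it also underlies the leftover hash lemma (Impagliazzo et al., 1989). An approximate normal limit would not suffice here, because our signal is exponentially small. We instead compare two graphs under the same projected law, so that the unknown law cancels in a ratio. The sum over $l$ in (5) is Richardson extrapolation applied to a stationary-phase integral. Theorem 4 follows from Theorem 1 by the interpolation method of Lipton (1991), with an NP oracle used for decoding as in Bouland et al. (2021).

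Our results concern evaluation only, and do not use the identification statement in Lemma 1 of Liu et al. (2022). That statement fails in general, since rank-one projections do not determine a matrix law (Ournycheva and Rubin, 2004; see also Masten, 2018).

## 5. Discussion

Unless #P has polynomial-size circuits, no well-spread weight gives tensors of order three an efficiently computable analogue of (1). For higher orders, restricting the input to $\mathbf Z\otimes e\otimes\cdots\otimes e$, with $e$ a coordinate vector, induces a weight of order three. Theorem 1 and its worst-case consequences apply whenever that weight is spread.

The results have three limits. First, they are asymptotic, and we have not optimized the constants. Second, they do not exclude useful tests based on inverse-polynomial accuracy, which random sampling provides. Third, we have not classified the weights that violate Definition 2, such as mixtures with atoms of many different sizes. It would also be interesting to remove the factor $\log\log(1/\epsilon)$ from Theorem 3(ii).

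## Appendix A: Proofs of the main results

**Proof of Proposition 1.** Throughout, $p$ is large.

(i) For a uniform direction, $\sin\theta_j$ has density proportional to $x^{p-2}(1-x^2)^{-1/2}$ on $(0,1)$. Rescaling $x$ gives $P\{\sin\theta_j\le t\}\le t^{p-1}$. Hence
$$P\{S\le\eta\}\le3\eta^{(p-1)/3}\le\eta^{p/4}\qquad(\eta\le1/3,\ p\ge16).\tag{8}$$
Take $d=\lfloor p/4\rfloor$ and $\eta=2^{-p^{C+1}}$, so that (2) holds. Markov's inequality gives $P\{\varrho>\eta^{-s}\}\le\eta^{\delta s/2}$ for $s\ge1$. The choices $s=1$ and $s=d^2$ yield (3).

(ii) Take $d=\lfloor\sqrt p\rfloor$ and $\eta=p^{-A}$, where $A>12/\delta$ is a fixed integer. If no $\alpha_j$ vanishes, then
$$S\varrho'=\prod_j\mathrm{dist}(\alpha'_j,\mathbb R\alpha_j).\tag{9}$$
Fix $v\ne0$, and let $v_a$ be a coordinate of largest modulus. If $\mathrm{dist}(v',\mathbb Rv)\le\eta^{1/3}$, then $|v'_b-v'_av_b/v_a|\le2\eta^{1/3}\le\delta$ for all $b\ne a$. For $v'=\alpha'_j$, conditioning on $v'_a$ bounds the probability of this event by $(1-\delta)^{p-1}$. Also, $P\{\alpha_j=0\}\le(1-\delta)^p$. Therefore
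$$P\{S\varrho'\le\eta\}\le6(1-\delta)^{p-1}\le\eta^d,$$
which proves (2) and also $P\{\varrho\le\eta\}\le\eta^d$. Finally, $E|\alpha_j|^\delta\le p/\delta$ implies
$$P\{\varrho>\eta^{-s}\}\le3(p/\delta)\eta^{\delta s/3}\le\eta^{\delta s/6}\qquad(s\ge1),$$
and (3) follows.

(iii) Take $d,\eta$ as in (i), and put $t=\eta^{1/3}$. We have $P\{|\alpha'_j|>1/t\}\le2^{p^C}t^p$. Within the ball of radius $1/t$, the $t$-neighbourhood of a line through the origin has volume at most $2^pt^{p-2}$. By (9),
$$P\{S\varrho'\le\eta\}\le3\cdot2^{p^C}(t^p+2^pt^{p-2})\le\eta^d,\qquad P\{\varrho>1/\eta\}\le3\cdot2^{p^C}t^p\le\eta^d.$$
These inequalities imply (2) and (3). ■

**Proof of Lemma 1.** If (C) fails, take $a=0$. In case (A), $|F_G|\le\eta^{2k}M=\eta^{350n}$. In case (B), integrating over $x_*,y_*,z_*$ gives $|EF_G|\le Me^{-1/(2\eta^2)}\le\eta^{350n}$.

Now assume (C), and put $\kappa=\eta^{10}$. Let $\phi$ be the density of $(y,z)$, and let $\psi(\xi)=Ee^{i\langle x,\xi\rangle}$, so that $|\psi(\xi)|=e^{-s_1^2|\xi|^2/2}$. For $0<\lambda\le\kappa^4$, define
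$$H_G(\lambda)=\lambda^{-4n}E\exp\{ir\lambda^{-1}\langle x,Q_G(y/\lambda,z/\lambda)\rangle\}=\lambda^{-4n}E\,\psi\big(r\lambda^{-1}Q_G(y/\lambda,z/\lambda)\big).$$
Denote the argument of $\psi$ by $\xi$. The event $|\xi|>\kappa^{-2}$ contributes at most $\lambda^{-4n}e^{-1/(2\kappa^2)}$.

On the complementary event, $|\lambda\xi/r|\le\kappa<1/(100m)$. We may therefore use the inverse branches $\Psi_\beta$ and Jacobians $J_\beta$ of Lemma 2 in Appendix B. The substitution $(y,z)=\lambda\Psi_\beta(\lambda\xi/r)$ has Jacobian $\lambda^{4n}r^{-2n}J_\beta(\lambda\xi/r)$. Thus, this event contributes exactly
$$A_G(\lambda)=r^{-2n}\sum_{\beta=1}^{2\,\mathrm{ind}(G)}\int_{|\xi|\le\kappa^{-2}}\psi(\xi)\,\phi\big(\lambda\Psi_\beta(\lambda\xi/r)\big)\,J_\beta(\lambda\xi/r)\,d\xi.$$

This expression is holomorphic in a neighbourhood of the complex disc $|\lambda|\le\kappa^4$. Whatever the means are, the entire extension of $\phi$ satisfies
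$$|\phi(v)|\le(2\pi s_2s_3)^{-n}\exp\{|\mathrm{Im}\,v|^2/(2\kappa^2)\}.$$
On the disc, $|\lambda\Psi_\beta|\le2\sqrt{2n}\,\kappa^4\le\kappa$. Moreover, $\int|\psi|=(2\pi)^ns_1^{-2n}$, $|J_\beta|\le1$, and there are at most $2^n$ branches. It follows that
$$|A_G(\lambda)|\le2^{n+1}(r^2s_1^2s_2s_3)^{-n}\le\kappa^{-7n}.$$

Since $h=\kappa^6$ and $2k\le1/\kappa$, the interval $[0,kh]$ lies in the disc of radius $\kappa^4/2$. The expression below is a $k$th finite difference, so Cauchy's estimate gives
$$\Big|A_G(0)-\sum_{l=1}^k(-1)^{l-1}\binom klA_G(lh)\Big|\le h^k\sup_{[0,kh]}|A_G^{(k)}|\le(2k\kappa^2)^k\kappa^{-7n}\le\kappa^{293n}.$$
Because $J_\beta(0)=1/2$, we have $A_G(0)=a_0\,\mathrm{ind}(G)$, where
$$a_0=r^{-2n}\phi(0)\int_{|\xi|\le\kappa^{-2}}\psi(\xi)\,d\xi.$$
Set $a=a_0\sin^{2k}(r)Ee^{i\eta^3r(x_*+y_*+z_*)}$. By (5) and independence,
$$|EF_G-a\,\mathrm{ind}(G)|\le\kappa^{293n}+Me^{-1/(2\kappa^2)}\le\eta^{350n}.$$

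If the means vanish, then
$$a_0=(r^2s_1^2s_2s_3)^{-n}P\{|N(0,\mathbf I_{2n})|\le s_1\kappa^{-2}\}.$$
Since $s_1\kappa^{-2}\ge2\sqrt n$, this probability is at least $1/2$ by Markov's inequality. This proves (7). ■

**Proof of Theorem 1.** Let $U=(U_1,U_2,U_3)$ consist of matrices with $p$ columns and with $2n+2$, $n+2$ and $n+2$ rows. Write $U\alpha=(U_1\alpha_1,U_2\alpha_2,U_3\alpha_3)$. By (6),
$$\Phi_G(U):=\int\mathrm{Re}\,F_G(U\alpha)\,dw(\alpha)=\sum_\nu c_\nu K_w(\mathbf Z_{G,\nu}\circ U),\tag{10}$$
where each $\mathbf Z_{G,\nu}\circ U$ is a $p\times p\times p$ tensor. We shall find one $U$ for which $2^m\Phi_G/\Phi_{G_0}$ is close to $\mathrm{ind}(G)$ for every $G$. To this end, let the entries of $U$ be independent standard Gaussian variables.

*Step 1: the reference value has a large mean.* If $\varrho=0$, then $F_{G_0}(U\alpha)=0$. Otherwise, write the first coordinate of $U_j\alpha_j$ as $|\alpha_j|g_j$. Given $\alpha$, the $g_j$ are independent standard Gaussian variables. Conditionally on $\alpha$ and $g$, we are in the setting of Lemma 1 with zero means and
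$$r=\varrho g_1g_2g_3/\eta,\qquad s_j=1/|g_j|.$$
Except with probability $6e^{-1/(2\eta^2)}$, we have $\max_j|g_j|\le1/\eta$. Then (A) or (C) holds, and $a\ge0$.

Consider the event
$$\eta\le\varrho\le1/\eta,\qquad g_2,g_3\in[1,2],\qquad r\in[\pi/4,\pi/2].$$
Given the first two conditions, the third says that $g_1\in[t,2t]$ for some $t\in[\pi\eta^2/16,\pi/4]$. By (3), the event has probability at least $c\eta^3$, where $c>0$ is absolute. On this event, (C) holds, $s_1\le6\eta^{-2}$ and $s_2,s_3\le1$. So (7) gives
$$a\ge\tfrac14\,2^{-k}(144\eta^{-4})^{-n}\ge\eta^{5n}.$$
Consequently,
$$E\Phi_{G_0}\ge c\eta^{5n+3}-\eta^{350n}-6Me^{-1/(2\eta^2)}\ge\eta^{6n}.\tag{11}$$

*Step 2: the values are almost proportional.* Put $D_G=F_G-2^{-m}\mathrm{ind}(G)F_{G_0}$. Then $|D_G|\le2M$. Whenever Lemma 1 applies, the number $a$ cancels and $|ED_G|\le2\eta^{350n}$.

Draw $\alpha,\alpha'$ from $w$, independently of each other and of $U$. Let $\mathcal F$ be the $\sigma$-field generated by $\alpha$, $\alpha'$, $U\alpha$ and the first rows of the $U_j$. Then
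$$E\Big|\int D_G(U\alpha)\,dw(\alpha)\Big|^2=E\big[\overline{D_G(U\alpha)}\,D_G(U\alpha')\big]\le2M\,E\big|E[D_G(U\alpha')\mid\mathcal F]\big|.\tag{12}$$

Now write the first coordinate of $U_j\alpha'_j$ as $|\alpha'_j|g_j$. By (2), outside an $\mathcal F$-measurable event of probability at most $\eta^d+6e^{-1/(2\eta^2)}$,
$$S\max(1,\varrho')>\eta\quad\text{and}\quad0<|g_j|\le1/\eta\ \text{ for all }j.\tag{13}$$
Given $\mathcal F$, the remaining coordinates of $U\alpha'$ are independent Gaussian variables. In mode $j$, their standard deviation is $|\alpha'_j|\sin\theta_j$. In the notation of Lemma 1,
$$r=\varrho'g_1g_2g_3/\eta,\qquad s_j=\sin\theta_j/|g_j|,\qquad|r|s_1s_2s_3=\varrho'S/\eta.$$

Suppose that (13) holds and that both (A) and (B) fail. We check that (C) holds.

- If $\varrho'<1$, then $\sin\theta_j\ge S>\eta$, and so $s_j\ge\eta^2$.
- If $\varrho'\ge1$, then $|r|s_1s_2s_3>1$, and so $s_1>|r|/\{(|r|s_2)(|r|s_3)\}\ge\eta^9$. The same bound holds for $s_2$ and $s_3$.

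Lemma 1 therefore applies throughout (13). Since $d\ge600n$, the right-hand side of (12) is at most
$$2M\big\{2\eta^{350n}+2M(\eta^d+6e^{-1/(2\eta^2)})\big\}\le32\eta^{100n}\le\eta^{90n}.$$
By the Cauchy–Schwarz inequality,
$$E\big|\Phi_G-2^{-m}\mathrm{ind}(G)\Phi_{G_0}\big|\le\eta^{45n}.\tag{14}$$

*Step 3: one choice of $U$ serves all graphs.* Define
$$\Xi(U)=\Phi_{G_0}-\eta^{-2n}\sum_{G\in\mathcal G_m}\big|\Phi_G-2^{-m}\mathrm{ind}(G)\Phi_{G_0}\big|.$$
Since $|\mathcal G_m|\le\eta^{-2n}$, (11) and (14) give $E\Xi\ge\eta^{6n}-\eta^{41n}$. Also, $\Xi\le M$. The probability that some entry of $U$ exceeds $p/\eta$ in modulus is at most $2(4n+6)e^{-1/(2\eta^2)}$. Hence there is a $U$ with entries bounded by $p/\eta$ and $\Xi(U)\ge\eta^{7n}$. For this $U$,
$$\Phi_{G_0}\ge\eta^{7n},\qquad\Big|2^m\frac{\Phi_G}{\Phi_{G_0}}-\mathrm{ind}(G)\Big|\le2^m\eta^{2n}<\frac1{10}\quad\text{for all }G\in\mathcal G_m.\tag{15}$$

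*Step 4: finite precision.* The second condition in (3) implies
$$|K_w(\mathbf Z)-K_w(\mathbf Z')|\le\eta^{-d^2}\|\mathbf Z-\mathbf Z'\|_F+2\eta^d.$$
Store $U$ with $O(d^2\log(1/\eta)+\log p)$ bits per entry. Given $G$, a circuit of the stated size can then form dyadic tensors within Frobenius distance $\eta^{d^2+d}$ of the tensors in (10). It queries them, and does the same for $G_0$.

The resulting estimates of $\Phi_G$ and $\Phi_{G_0}$ have error at most $M(\eta^{400m}+3\eta^d)\le\eta^{40n}$. By (15), this changes $2^m\Phi_G/\Phi_{G_0}$ by $O(2^m\eta^{33n})<1/10$. Rounding to the nearest integer returns $\mathrm{ind}(G)$. ■

**Proof of Theorem 2.** (i) Given $m$, choose $p=\lceil(1000m)^{1/c}\rceil$, where $c$ is as in Definition 2. Theorem 1 applies for large $m$. Its circuit size, query lengths and number of required digits are polynomial in $m$. Replacing the queries by the assumed circuits gives polynomial-size circuits for $\mathrm{ind}$, which is #P-complete.

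(ii) Take $\eta=1/m$ and $p=2n+2$, and let the $U_j$ be coordinate projections. Then $U\alpha$ is a standard Gaussian vector. This is the law considered in Step 1 when the three directions are fixed unit vectors, so $\Phi_{G_0}\ge\eta^{6n}$. Conditioning on the three first coordinates and applying Lemma 1 gives
$$|\Phi_G-2^{-m}\mathrm{ind}(G)\Phi_{G_0}|\le2\eta^{350n}+12Me^{-1/(2\eta^2)}.$$
Thus, (15) holds for an explicit $U$. The kernel is Lipschitz with constant $E\varrho\le p^{3/2}$, so the computation in Step 4 can be carried out in deterministic polynomial time. ■

**Proof of Theorem 3.** (i) Let $\mu$ denote the minimum in the statement. For bounded $\mu$, the claim is trivial when $C$ is large. Otherwise, apply Theorem 1 with $m=\lfloor\mu/1000\rfloor$. We have $\epsilon\le\eta^{400m}$. Since $p\ge\mu$ is large, the queries have $O(p^{5/2})\le p^3$ bits per entry. Condition (E) gives
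$$2^{c_0m}\le O(m^2)\,\mathsf C(w,\epsilon)+p^{O(1)},$$
and the claim follows.

(ii) For these weights, $E\varrho\le1$, and $\varrho\to1$ in probability as $p\to\infty$, uniformly over the dependence among the modes. By (8), they are $(d,1/d)$-spread for all $3\le d\le p/4$ when $p$ is large. Put $t=\log(1/\epsilon)\le p\log p$ and $d=\lfloor c't/\log t\rfloor$, with $c'\in(0,1)$ small enough that $d\le p/4$. The claim is trivial for bounded $d$. Otherwise, the minimum in (i) equals $d$. ■

**Proof of Proposition 2.** Let $\mathbf Z_v$ be the matrix obtained by contracting the third mode with $v$. By (1),
$$K_w(\mathbf Z)=2^{-D}\sum_v\det(\mathbf I_p+p^{-2}\mathbf Z_v^T\mathbf Z_v)^{-1/2},$$
where $v$ ranges over the support of $\alpha_3$. This proves the upper bound.

If $\alpha'_3\ne\pm\alpha_3$, then $|\cos\theta_3|\le1-2/D$, and so $\sin\theta_3\ge D^{-1/2}$. For $D\ge16$, it follows that
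$$P\{S\le1/D\}\le2^{1-D}+2D^{-(p-1)/4}\le2^{3-D}.$$
Hence (2) holds with $\eta=1/D$ and $d=\lfloor(D-3)/\log_2D\rfloor$. Since $\varrho=\sqrt D\,|\alpha_1||\alpha_2|$, condition (3) holds for large $D$. Theorem 3(i) gives the lower bound. ■

**Proof of Theorem 4.** Under these assumptions, a query $\mathbf Z$ in Theorem 1 has entries of magnitude $p^{O(1)}$ and requires accuracy $\epsilon=2^{-p^{O(1)}}$. We show how to answer it using an NP oracle.

Let $\mathbf R$ have independent uniform entries on $[-1,1)$. Put $\mathbf Z_t=(1-t)\mathbf R+t\mathbf Z$ and $f(t)=K_{w_p}(\mathbf Z_t)$. There is a rational $t_0=p^{-O(1)}\le1$ such that the laws of $\mathbf Z_t$ and $\mathbf R$ are within total variation distance $1/100$ for $0\le t\le t_0$. Since $\varrho$ is polynomially bounded, $|f^{(j)}|\le B^j$ for all $j$, where $B=p^{O(1)}$ is an integer.

Choose $N=p^{O(1)}$ such that $7(17B)^{N+1}/(N+1)!\le\epsilon$, and set $\tau=2(Bt_0)^{N+1}/(N+1)!$. Let $T$ be the Taylor polynomial of $f$ at zero of degree $N$. Then $|T-f|\le\tau/2$ on $[0,t_0]$.

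Consider the $3(N+1)$ nodes $j\Delta$, where $\Delta=t_0/\{3(N+1)\}$ and $1\le j\le3(N+1)$. At each node, round $\mathbf Z_t$ down to the grid $2^{-b}\mathbb Z$ and run the assumed circuit. The kernel is $p^{O(1)}$-Lipschitz, so for a sufficiently large $b=p^{O(1)}$, each answer is within $\tau/2$ of $f(t)$ with probability at least $0.89$. By Markov's inequality, with probability at least $0.67$, at least $2(N+1)$ answers are within $\tau$ of $T$. The first $2b$ bits of the entries of $\mathbf R$ determine all the rounded tensors except with probability $p^{O(1)}2^{-b}$. Thus, polynomially many random bits suffice for success probability $3/5$.

Using the NP oracle, find a polynomial $\widetilde T$ of degree at most $N$ that is within $2\tau$ of at least $2(N+1)$ answers. We restrict its coefficients to polynomially many bits, which is possible because a rounding of $T$ is a witness. At $N+1$ or more nodes, $|T-\widetilde T|\le3\tau$. Lagrange interpolation at $N+1$ of these nodes yields
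$$|T(1)-\widetilde T(1)|\le3\tau\sum_{j=0}^N\frac{\Delta^{-N}}{j!(N-j)!}=3\tau\frac{(2/\Delta)^N}{N!}\le3\tau(17/t_0)^N.$$
Together with $|f(1)-T(1)|\le B^{N+1}/(N+1)!$, this gives $|\widetilde T(1)-K_{w_p}(\mathbf Z)|\le\epsilon$.

Take medians of polynomially many independent repetitions, and fix random bits that work for all queries arising from $\mathcal G_m$. By Theorem 1, #P then has polynomial-size circuits with NP oracle gates. The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ (Toda, 1991), so $\mathrm{NP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The theorem of Karp and Lipton (1980), relative to an NP oracle, now collapses the hierarchy to its third level. ■

## Appendix B: Lemma 2

The following algebraic lemma was used in the proof of Lemma 1.

**Lemma 2** *Let $G\in\mathcal G_m$ and $\Omega=\{\zeta\in\mathbb C^{2n}:|\zeta|<1/(100m)\}$. There are holomorphic maps $\Psi_\beta:\Omega\to\mathbb C^{2n}$ and $J_\beta:\Omega\to\mathbb C$, for $1\le\beta\le2\,\mathrm{ind}(G)$, with the following properties.*

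**(i)** *For real $\zeta\in\Omega$, the points $\Psi_\beta(\zeta)$ are distinct and are exactly the real solutions of $Q_G=\zeta$. Moreover, $J_\beta(\zeta)=|\det\Psi'_\beta(\zeta)|$.*

**(ii)** *On $\Omega$, every coordinate of $\Psi_\beta$ has modulus at most $2$, and $|J_\beta|\le1$. Furthermore, $J_\beta(0)=1/2$.*

**Proof** Put $\delta=1/(100m)$, and use principal square roots. For $j\le m$, the equations $y_j-z_j=\zeta_j$ and $y_jz_j-y_j=\zeta_{n+j}$ have the solutions
$$y_j=\tfrac12\big(1+\zeta_j\pm\sqrt{\Delta_j}\big),\qquad z_j=\tfrac12\big(1-\zeta_j\pm\sqrt{\Delta_j}\big),\qquad\Delta_j=(1+\zeta_j)^2+4\zeta_{n+j}.$$
On $\Omega$, we have $|\Delta_j-1|\le7\delta$ and $|\sqrt{\Delta_j}-1|\le4\delta$. Encode the signs by $\sigma\in\{0,1\}^m$, with $\sigma_j=1$ for the plus sign. Then $y_j$ and $z_j$ are within $5\delta/2$ of $\sigma_j$.

Let $e(\sigma)$ be the number of edges with both endpoints in the support of $\sigma$. The edge sum $\Gamma=\sum y_az_b$ in the definition of $Q_G$ satisfies $|\Gamma-e(\sigma)|\le6m\delta=0.06$. The remaining two equations give
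$$y_n=\tfrac12\big(\zeta_n\pm\sqrt{\Delta_n}\big),\qquad z_n=y_n-\zeta_n,\qquad\Delta_n=\zeta_n^2+4(1-2\Gamma+\zeta_{2n}),$$
where $|\Delta_n-4\{1-2e(\sigma)\}|<1$.

If $e(\sigma)\ge1$ and $\zeta$ is real, then $\Delta_n<0$, so there is no real solution. If $e(\sigma)=0$, then $|\Delta_n-4|<1$ throughout $\Omega$. In this case, there are two distinct holomorphic branches, which are real for real $\zeta$ and have coordinates of modulus at most $2$. This gives $2\,\mathrm{ind}(G)$ branches in total.

After the variables and equations are grouped by $j$, the derivative of $Q_G$ is block triangular. Its diagonal blocks have determinants $y_j+z_j-1=\pm\sqrt{\Delta_j}$ for $j\le m$, and $y_n+z_n=\pm\sqrt{\Delta_n}$. We may therefore take $J_\beta=\prod_{j\le n}\Delta_j^{-1/2}$. Then $J_\beta(0)=1/2$, and $|J_\beta|\le(1-4\delta)^{-m}/\sqrt3\le1$. ■
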